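# Worst-case slowdown of Newman's algorithm for ranking from pairwise comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newman's iteration for fitting the Bradley-Terry model is much faster than Zermelo's in experiments, and he raised the problem of proving that it is faster. We show that it can be slower, and bound by how much, for the model without ties and with players updated one at a time. From any point, one of its updates gains at least half as much log-likelihood as one of Zermelo's. With a logistic prior, its asymptotic convergence time is at most twice Zermelo's, for every data set and every cyclic order of updates. Without a prior, on strongly connected data with $N$ players, the factor is at most $\min(4,2+6\tau)+\epsilon$ apart from an additive term $O_\epsilon(\log^2N)$, where $\tau$ is the largest fraction of all games won by one player. Explicit tournaments show that the constant two is best possible in all three statements, in the last as $\tau\to0$.

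## 1. Introduction

Competitors who meet in pairs are often ranked by giving each a strength $\pi_i>0$ and supposing that $i$ defeats $j$ with probability $p_{ij}=\pi_i/(\pi_i+\pi_j)$ (Zermelo, 1929; Bradley and Terry, 1952). If $i$ has defeated $j$ on $w_{ij}$ occasions, the strengths can be fitted by visiting the players in a fixed cyclic order and applying

$$\pi_i'=\frac{\sum_j w_{ij}(\alpha\pi_i+\pi_j)/(\pi_i+\pi_j)}{\sum_j(\alpha w_{ij}+w_{ji})/(\pi_i+\pi_j)}.\tag{1}$$

We call one visit to every player a sweep. The family (1) is due to Newman (2023). The case $\alpha=1$ is Zermelo's classical algorithm. The case $\alpha=0$ is Newman's algorithm, which was between about three and a hundred times faster in his tests. He left open whether the advantage can be proved, and his experiments suggested that nothing is ever lost by switching.

Here we find out how much can be lost. Let $\rho_\alpha$ be the spectral radius of a sweep linearized at the solution, and let

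$$T_\alpha=1/\log(1/\rho_\alpha)$$

be the convergence time, the asymptotic number of sweeps per factor of $e$ in the error. We prove the following for all $0\le\alpha\le1$ and all orders of the players.

* At any point, however far from the solution, an update (1) raises the log-likelihood by at least half as much as Zermelo's update of the same player.
* For maximum a posteriori (MAP) estimation with the logistic prior used by Newman, every data set satisfies
$$T_\alpha\le2T_1.\tag{2}$$
* For maximum-likelihood estimation (MLE) on strongly connected data with $N\ge2$ players, none of whom wins more than a fraction $\tau$ of all the games, and for any $\epsilon>0$,
$$T_\alpha\le\bigl[\min(4,2+6\tau)+\epsilon\bigr]T_1+C_\epsilon\log^2N,\tag{3}$$
where $C_\epsilon$ depends only on $\epsilon$.

We also show that the one half cannot be raised, and we construct tournaments with $T_1\to\infty$ and $T_0/T_1\to2$, both for MAP and for MLE with $\tau\to0$. Within $0\le\alpha\le1$, only $\alpha=0$ can lose a constant factor on problems with $T_1\gg\log^2N$.

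The closest earlier work is that of Han, Lu, and Xu (2026). They compute the linearization of (1), prove that cyclic updates converge locally, and show that simultaneous updates may diverge. When the $w_{ij}$ are replaced by their expectations under the model, they give bounds on $\rho_\alpha$, and they prove that $\alpha=0$ is optimal if in addition the network is bipartite and consistently ordered. They also show that these population rates approximate those of data sampled from the model. Newman's own partial result, that a data-dependent interval of values below $\alpha=1$ improves on Zermelo, measures speed by the contraction of one coordinate with the others held fixed. Zermelo's algorithm itself has been analyzed by Hunter (2004) and Vojnovic, Yun, and Zhou (2019). We know of no previous bound on $T_0$ in terms of $T_1$ for arbitrary outcomes. Our tools come from the theory of successive overrelaxation and are credited where they appear.

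Section 2 sets up the linearization. Sections 3, 4, and 5 prove the three bounds above, Section 6 treats positive $\alpha$, Section 7 gives the examples, and Section 8 concludes. Two technical arguments are placed in appendices.

## 2. The iterations and their rates of convergence

Throughout, $0\le\alpha\le1$. For MLE we assume that the network of wins is strongly connected, so that the solution exists and is unique up to scale (Zermelo, 1929; Ford, 1957). The logistic prior amounts to giving each player one win and one loss against an extra opponent of fixed strength 1 (Whelan, 2017). In the MAP case we count these among the games, and the MAP iteration is then just (1).

### 2.1 Linearization

For a game $g$, let $q_g$ be the probability the model gives to the result that did not occur. Let player $i$ have $W_i\ge1$ wins and $L_i\ge1$ losses, and let $u_i$ and $v_i$ be the sums of $q_g$ over these wins and losses respectively. Equation (1) multiplies $\pi_i$ by

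$$R_\alpha=1+\frac{u_i-v_i}{v_i+\alpha(W_i-u_i)}.\tag{4}$$

The numerator $u_i-v_i$ is the derivative of the log-likelihood with respect to $\log\pi_i$. At the solution $\hat\pi$ the two sums therefore have a common value $U_i$. At that point define

$$c_{ij}=(w_{ij}+w_{ji})p_{ij}p_{ji},\qquad D_i=\sum_{g\ni i}q_g(1-q_g),\qquad B_i=U_i+\alpha(W_i-U_i),$$

$$K_i=B_i-\tfrac12D_i,\qquad J_i=W_i-\tfrac12D_i,\qquad J_i'=L_i-\tfrac12D_i.$$

The same capitals without subscripts denote diagonal matrices. Note that $K_i\le J_i$, with equality for $\alpha=1$.

Let $C=[c_{ij}]$ have strictly lower and upper triangular parts $C_-$ and $C_+$, with the players numbered in order of updating. The negative Hessian in the variables $x_i=\log(\pi_i/\hat\pi_i)$ is $H=D-C$. For MLE, $x^*Hx=\sum_{i<j}c_{ij}|x_i-x_j|^2$. For MAP the same formula holds with the extra opponent included at $x=0$, so $H$ is positive definite.

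By (4), an update is to first order $x_i'=x_i-(Hx)_i/B_i$. A sweep is therefore

$$G=I-P^{-1}H,\qquad P=B-C_-=K+S+\tfrac12H,\qquad S=\tfrac12(C_+-C_-).\tag{5}$$

For MAP put $\mathcal X=\mathbb C^N$. For MLE put $\mathcal X=\{x:\mathbf 1^T(K+S)x=0\}$. This subspace is invariant because $\mathbf 1^TPG=\mathbf 1^TP$. It is complementary to the constant vectors, which only rescale $\pi$, because $\sum_iK_i>0$ as shown next. In both cases $\rho_\alpha$ is the spectral radius of $G$ on $\mathcal X$.

### 2.2 How far an update can overshoot

We drop the index $i$. Applying Cauchy–Schwarz to the wins and losses separately gives

$$2K\ge Q:=2U-D=\sum_{g\ni i}q_g^2\ge\frac{U^2}{W}+\frac{U^2}{L}.\tag{6}$$

This strengthens the inequality $D<2U$ of Han, Lu, and Xu. It implies $(W-U)^2\le W(W-D)$, and likewise with $L$ in place of $W$. Hence $D\le W$ and $D\le L$, so that $J,J'\ge D/2$. Since $W-B=(1-\alpha)(W-U)$, we also have

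$$(W-B)^2\le(1-\alpha)^2W(W-D).\tag{7}$$

We need three consequences. First, dropping the factor $(1-\alpha)^2$ gives

$$\frac{B^2}{2K}\le W,\qquad\text{or equivalently}\qquad K+\frac{D^2}{4K}\le2J.\tag{8}$$

Second, (7) says that $K\ge J-(1-\alpha)\sqrt{J^2-D^2/4}$, so by Cauchy–Schwarz

$$2K\ge\sqrt{1-(1-\alpha)^2}\,D\ge\sqrt\alpha\,D.\tag{9}$$

Third, put $V=U^2/Q=(Q+D)^2/(4Q)$. Then $D^2/(4Q)\le V-D/2$, and $V/W+V/L\le1$ by (6). As $V\le W$ and $V\le L$, we have $(V-D/2)/J\le V/W$ and $(V-D/2)/J'\le V/L$. Adding these gives

$$D^2\Bigl(\frac1J+\frac1{J'}\Bigr)\le4Q\le8K.\tag{10}$$

### 2.3 Eigenvalues of a sweep

For nonzero $x\in\mathcal X$ let $y_i=|x_i|$ and write

$$a=x^*Hx>0,\quad k=x^*Kx>0,\quad \mathrm i\sigma=x^*Sx,\quad d=y^TDy,\quad m=y^TCy\le d.$$

With $z=x^*C_+x$ we have $a=d-2\operatorname{Re}z$, $\sigma=\operatorname{Im}z$, and $2|z|\le m$. In particular $a\le d+m$, and so

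$$a^2+4\sigma^2=2da-d^2+4|z|^2\le2da-(d-m)(d+m)\le a(d+m).\tag{11}$$

If $Gx=\mu x$ then $Hx=(1-\mu)Px$, which gives $\mu=(k+\mathrm i\sigma-a/2)/(k+\mathrm i\sigma+a/2)$. Thus $|\mu|<1$. Taking $|\mu|=\rho_\alpha$ and using $T\le\coth(1/T)$, we get

$$T_\alpha\le\frac{1+\rho_\alpha^2}{1-\rho_\alpha^2}=\frac{|k+\mathrm i\sigma|^2}{ak}+\frac a{4k}\le\frac ka+\frac{d+m}{4k}.\tag{12}$$

Finally, let $\Gamma$ be the least constant such that, for all $x\in\mathbb C^N$,

$$x^*Jx\le\Gamma\,x^*Hx\quad\text{(MAP)},\qquad\min_c\,(x-c\mathbf 1)^*J(x-c\mathbf 1)\le\Gamma\,x^*Hx\quad\text{(MLE)}.\tag{13}$$

It does not depend on $\alpha$.

## 3. A single update

Let $\Phi(R)$ be the change in log-likelihood when the strength of one player is multiplied by $R$. We prove that *at any positive strengths, for any player with at least one win and one loss,*

$$\Phi(R_\alpha)\ge\tfrac12\Phi(R_1).\tag{14}$$

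No linearization is used in this section, and $q_g,u,v$ are evaluated at the current strengths.

The function $h(\xi)=-\log(1-\xi)-\xi$ is non-negative for $\xi<1$ and grows as $\xi$ moves away from zero in either direction. Direct substitution gives

$$\Phi(R)=\Psi(R)+\sum_{\rm losses}h\bigl(q_g(1-R)\bigr),\qquad\Psi(R)=v(1-R)-\sum_{\rm wins}\log\bigl[1-q_g(1-1/R)\bigr].$$

By (4), $R_1$ lies between $1$ and $R_0$. The sum over losses is therefore non-negative and at least as large at $R_0$ as at $R_1$, and we need only compare the values of $\Psi$.

Put $\xi=(u-v)/W<1$, so that $R_0=u/v$ and $R_1=1/(1-\xi)$. The mean of $q_g(1-1/R_0)$ over the wins is $\xi$, and Jensen's inequality gives

$$\Psi(R_0)\ge v-u-W\log(1-\xi)=Wh(\xi).$$

For Zermelo's update,

$$\Psi(R_1)=-\frac{v\xi}{1-\xi}-\sum_{\rm wins}\log(1-q_g\xi).$$

If $\xi\le0$, then $-\log(1-q\xi)\le q\xi/(1-q\xi)\le q\xi/(1-\xi)$, so

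$$\Psi(R_1)\le\frac{W\xi^2}{1-\xi}\le2W\int_0^{|\xi|}\frac{s\,ds}{1+s}=2Wh(\xi).$$

If $\xi>0$, then $-\log(1-q\xi)\le-q\log(1-\xi)$ and $\xi/(1-\xi)\ge-\log(1-\xi)$, so

$$\Psi(R_1)\le-W\xi\log(1-\xi)=W\sum_{n\ge2}\frac{\xi^n}{n-1}\le2W\sum_{n\ge2}\frac{\xi^n}{n}=2Wh(\xi).$$

This proves (14) for $\alpha=0$, and also that $\Phi(R_0)\ge0$. Since $\Phi$ is concave in $\log R$ and $\Phi(1)=0$, it follows that $\Phi(R_1)\ge0$. Finally, $R_\alpha$ lies between $R_1$ and $R_0$, so concavity gives (14) for the remaining $\alpha$.

## 4. Convergence with a prior

In this section we prove that *for MAP estimation, with any data and any order of the players, every real $x$ satisfies*

$$(Gx)^TH(Gx)\le\rho_1\,x^THx.\tag{15}$$

Hence $\rho_\alpha^2\le\rho_1$, which is (2). The proof applies unchanged to MLE if one player's strength is held fixed.

The statement is suggested by a classical fact. In a two-color ordering, symmetric overrelaxation with parameter $\omega$ has the same spectrum as ordinary overrelaxation with parameter $\omega(2-\omega)$ (D'Sylva and Miles, 1964; Lynn, 1964). We need an inequality that holds for all orderings and for parameters that vary from player to player.

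Fix $r>0$ with $\rho_1<r^2<1$, and put $\eta=1-r^2$ and $\Delta=D-\eta W$. We use two standard facts about a symmetric matrix with non-positive off-diagonal entries (Berman and Plemmons, 1994). It is positive definite if it maps some positive vector to a positive vector, and if it is positive definite then its inverse is entrywise non-negative.

The first step, a variant of Varga's (1959) comparison of orderings, is to show that

$$\Delta-rC\succ0.\tag{16}$$

For $\alpha=1$ the matrices $P^{-1}$ and $G=P^{-1}(W-D+C_+)$ are entrywise non-negative. By the Neumann series, so is the inverse of

$$Y=P(r^2I-G)=\Delta-r^2C_--C_+.$$

The vectors $f=Y^{-1}\mathbf 1$ and $f'=Y^{-T}\mathbf 1$ are thus positive, and they satisfy $\Delta f>(r^2C_-+C_+)f$ and $\Delta f'>(C_-+r^2C_+)f'$ entrywise. With $z_i=\sqrt{f_if_i'}$, Cauchy–Schwarz gives $\Delta z>rCz$. This proves (16).

Now take any $\alpha\in[0,1]$ and define

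$$F=(2K)^{-1},\qquad E=B-\frac{2K}{1+r},\qquad A=2E-C,\qquad Z=E-C_-=\tfrac12A+S.$$

With $\theta=1/(1+r)$ we have

$$PFP^T=ZFZ^T+\theta A+2\theta^2K,\qquad H=A+2(2\theta-1)K.$$

Since $\eta\theta=1-r$ and $\eta\theta^2=2\theta-1$, it follows that

$$H-\eta PFP^T=rA-\eta ZFZ^T.\tag{17}$$

The same expansion of $BFB$ gives

$$D-\eta BFB-rC=rA-\eta EFE.\tag{18}$$

The left side of (18) is positive definite by (8) and (16). Hence $A\succ0$, the diagonal of $E$ is positive, $A^{-1}$ is entrywise non-negative, and

$$\rho\bigl(F^{1/2}EA^{-1}EF^{1/2}\bigr)\le r/\eta,\tag{19}$$

where $\rho(\cdot)$ denotes spectral radius.

Because $S$ is antisymmetric and $E=\frac12(A+C)$,

$$Z^TA^{-1}Z=\tfrac14A+S^TA^{-1}S,\qquad EA^{-1}E=\tfrac14(A+2C)+\tfrac14CA^{-1}C.$$

The entrywise absolute values of $A$ and $S$ are $A+2C$ and $C/2$. So every entry of $Z^TA^{-1}Z$ is bounded in modulus by the corresponding entry of $EA^{-1}E$. Since $F$ is diagonal, (19) now gives $\rho(F^{1/2}Z^TA^{-1}ZF^{1/2})\le r/\eta$, which is equivalent to $\eta ZFZ^T\preceq rA$.

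By (17) we conclude that $\eta PFP^T\preceq H$, or equivalently $\eta P^TH^{-1}P\preceq2K$. Apply this to $\delta=x-Gx=P^{-1}Hx$:

$$\eta\,x^THx\le2\delta^TK\delta=2\delta^TP\delta-\delta^TH\delta=x^THx-(Gx)^TH(Gx).$$

The equalities here are the usual energy identity for relaxation methods (Ostrowski, 1954). Letting $r^2$ decrease to $\rho_1$ proves (15).

## 5. Convergence without a prior

Without a prior $H$ is singular and $\rho_1$ is no longer a Perron root, so the argument of Section 4 is unavailable. We prove instead that *for MLE on any strongly connected data, in any order, with $\kappa=\min(4,2+6\tau)$ and any $0<\delta\le1$,*

$$\sqrt{T_\alpha}\le(\sqrt\kappa+\delta)\sqrt\Gamma+2/\delta.\tag{20}$$

Appendix A shows that

$$\sqrt\Gamma\le\sqrt{T_1+\tfrac12}+\lceil\log_2N\rceil.\tag{21}$$

Together these imply (3), on squaring with $(s+t)^2\le(1+\delta)s^2+(1+1/\delta)t^2$ and taking $\delta$ small.

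Let $x$ be the eigenvector in (12) and put $X=k/a$. We give two bounds on $T_\alpha$, one useful for small $X$ and one for large $X$.

### 5.1 Small $X$

If there are $M$ games, then

$$\Omega:=\sum_iJ_i=\sum_iJ_i'=\sum_g\bigl[1-q_g(1-q_g)\bigr]\ge\tfrac34M.$$

Restricting the last sum to the games of player $i$ shows that $J_i+J_i'\le\Omega$. For real $y$, (13) reads

$$\Gamma\,y^THy\ge\sum_iJ_iy_i^2-\frac1\Omega\Bigl(\sum_iJ_iy_i\Bigr)^2\ge0.\tag{22}$$

Applying this to a coordinate vector and using (10),

$$\Gamma D_i\ge J_i\Bigl(1-\frac{J_i}\Omega\Bigr)\ge\frac{J_iJ_i'}{J_i+J_i'}\ge\frac{D_i^2}{8K_i}.\tag{23}$$

Hence $d+m\le2d\le16\Gamma k$.

When $\tau\le\frac13$ we can do better. Put $\Gamma'=(1+3\tau)\Gamma$. Since $J_i/\Omega\le4\tau/3$ and $(1+3\tau)(1-4\tau/3)\ge1$, the first inequality in (23) gives $J_i\le\Gamma'D_i$. Using (22) with $y_i=|x_i|$, we find

$$\begin{aligned}
d+m=2d-y^THy&\le\sum_i\Bigl(2D_i-\frac{J_i}{\Gamma'}\Bigr)y_i^2+\frac{(\sum_iJ_iy_i)^2}{\Gamma'\Omega}\\
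&\le\Gamma'\sum_i\frac{D_i^2y_i^2}{J_i}+\Gamma'\,\frac{(\sum_iD_iy_i)^2}{\sum_iJ_i'}\\
&\le\Gamma'\sum_iD_i^2\Bigl(\frac1{J_i}+\frac1{J_i'}\Bigr)y_i^2\le8\Gamma'k.
\end{aligned}$$

The second line uses $(\Gamma'D_i-J_i)^2\ge0$ and $J_i\le\Gamma'D_i$. The third uses Cauchy–Schwarz and (10). For every $\tau$ we therefore have $d+m\le4\kappa\Gamma k$, and (12) gives

$$T_\alpha\le X+\kappa\Gamma.\tag{24}$$

### 5.2 Large $X$

Choose $\tilde x=x-c\mathbf 1$ with $\tilde x^*J\tilde x\le\Gamma a$, and let $b=S\mathbf 1$, so that $|b_i|\le D_i/2$. Since $x\in\mathcal X$,

$$k+\mathrm i\sigma=\tilde x^*(K+S)x=\sum_i\overline{\tilde x_i}\,(K_i+b_i)x_i+\zeta,\qquad\zeta=\sum_{ij}\overline{\tilde x_i}\,S_{ij}(x_j-x_i).$$

Cauchy–Schwarz and $D_i\le2J_i$ give

$$|\zeta|\le\tfrac12\sqrt{\tilde x^*D\tilde x}\,\sqrt{2a}\le a\sqrt\Gamma.$$

Also $\operatorname{Re}\zeta=-\sum_ib_i|\tilde x_i|^2$, because $\tilde x^*S\tilde x$ is imaginary. By (8) we have $(K_i+b_i)^2/K_i\le2J_i+2b_i$, so

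$$\sum_i\frac{(K_i+b_i)^2}{K_i}|\tilde x_i|^2\le2a(\Gamma+\sqrt\Gamma).$$

Another use of Cauchy–Schwarz yields $|k+\mathrm i\sigma|\le\sqrt{2ak(\Gamma+\sqrt\Gamma)}+a\sqrt\Gamma$. The middle expression in (12) then gives

$$T_\alpha\le\Bigl(\sqrt{2\Gamma}+1+\sqrt{\Gamma/X}\Bigr)^2+\frac1{4X}.\tag{25}$$

Inequality (20) follows from (24) if $X\le\delta^{-2}$. Otherwise it follows from (25), since $\kappa\ge2$.

## 6. Other members of the family

For positive $\alpha$ the factor of two can be traded for an additive term. *For $0<\alpha\le1$, on the same data and orders as before,*

$$T_\alpha\le T_1+\frac2{\sqrt\alpha}\quad\text{(MAP)},\qquad T_\alpha\le(1+\epsilon)T_1+C_\epsilon\log^2N+\frac2{\sqrt\alpha}\quad\text{(MLE)}.\tag{26}$$

By (9), the last term of (12) is at most $d/(2k)\le1/\sqrt\alpha$. For MAP, $k\le\Gamma a$ because $K_i\le J_i$. For MLE,

$$k=\min_c\,(x-c\mathbf 1)^*K(x-c\mathbf 1)+\frac{|\mathbf 1^TKx|^2}{\sum_iK_i}.$$

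Here the first term is at most $\Gamma a$. For the second, $x\in\mathcal X$ gives

$$|\mathbf 1^TKx|^2=|\mathbf 1^TSx|^2=\tfrac14\Bigl|\sum_{i<j}c_{ij}(x_j-x_i)\Bigr|^2\le\frac a8\sum_iD_i\le\frac a{4\sqrt\alpha}\sum_iK_i.$$

In both cases, then,

$$T_\alpha\le\Gamma+\frac5{4\sqrt\alpha}.\tag{27}$$

With (21) this proves the MLE bound. For MAP, (16) and $D_i\le W_i$ give

$$rH\succ(1-r)\bigl[(1+r)W-D\bigr]\succeq2r(1-r)J.$$

Hence $\Gamma\le1/[2(1-\sqrt{\rho_1})]\le T_1+\frac12$, which completes the proof of (26).

## 7. Examples

Inequality (6) shows where to look for slow cases. If all of a player's results were highly predictable, then $Q_i\ll U_i$ and $D_i\approx2U_i$. Newman's update then nearly reflects that player's error instead of removing it.

### 7.1 Three players

Take any rational $t\in(0,1)$ and write $t=v/(u+v)$ with positive integers $u,v$. For large $n$ let

$$w_{12}=w_{31}=(n+1)u,\qquad w_{23}=u+v,\qquad w_{13}=n^2v-u,\qquad w_{21}=w_{32}=0.$$

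Substitution shows that the MLE is proportional to $(nv,v,u)$. We have $B_2=u+\alpha v$ and $B_1\ge U_1$, and as $n\to\infty$,

$$c_{12}\to u,\qquad c_{23}=ut,\qquad c_{13}\sim U_1\sim U_3\sim W_3\sim nu.$$

In the limit the updates of players 1 and 3 ignore $x_2$, and player 3 copies $x_1$. The sweep on $(x_1,x_3)$ thus has rank one and fixes constants, so its eigenvalues are 1 and 0. The remaining eigenvalue is the limit of $1-D_2/B_2$. For every order of the players, therefore,

$$\rho_\alpha\to|\lambda(\alpha)|,\qquad\lambda(\alpha)=\frac{t(t+\alpha-1)}{1-(1-\alpha)t}.\tag{28}$$

This has three consequences.

First, $\rho_0\to t$ and $\rho_1\to t^2$. So $T_0/T_1\to2$ for every $t$, and $T_1$ can be as large as we like.

Second, for any fixed $\alpha<1$ the limit of $T_\alpha/T_1$ tends to 2 as $t\to0$. No value in $[0,1)$ is at least as fast as Zermelo's on all data.

Third, displace only player 2 from the solution, by a small amount $x_2$. Updating that player gains $\frac12D_2[1-(1-D_2/B_2)^2]x_2^2+O(x_2^3)$. Letting $x_2\to0$ and then $n\to\infty$, the ratio of Newman's gain to Zermelo's tends to $(1-t^2)/(1-t^4)$. This tends to $\frac12$ as $t\to1$, so (14) is sharp.

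A small case can be checked by hand. With $u=v=1$ and $n=9$ there are 102 games, and

$$(c_{12},c_{13},c_{23})=(0.9,\,8.1,\,0.5),\qquad U=(9,1,9),\qquad W=(90,2,10).$$

In the order $1,2,3$, the nontrivial eigenvalues of Newman's sweep are $0$ and $-689/1800$. Those of Zermelo's sweep are the roots of $\mu^2-0.431925\mu+0.0378$. Hence $\rho_0\approx0.383$ exceeds $\rho_1\approx0.310$.

### 7.2 Many players

The previous example has no prior, and one player wins almost every game. To show that the constant 2 is sharp in (2), and in (3) for small $\tau$, we use a different tournament.

Take $p=n^9$ identical ladders, each with seven players on rungs $j=-3,\dots,3$. Within a ladder, rung $j$ beats rung $j-1$ in $n^3$ games and loses to it in $n$ games. One further player, denoted $\star$, beats rung $-2$ of each ladder once and loses $n^2$ times to rung $3$ of each ladder. Every player also has one win and one loss against an opponent $o$.

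In the MAP version $o$ is the fixed opponent supplied by the prior. In the MLE version $o$ is an ordinary player, and $\tau=O(n^{-3})$. We update all players on rung $-3$, then all on rung $-2$, and so on upward, then $o$ if it is an ordinary player, and finally $\star$.

Appendix B shows that in both versions

$$T_1\le\tfrac12n^4+O(n^3),\qquad T_0\ge n^4-O(n^3).\tag{29}$$

Since $\log N=O(\log n)$, combining (29) with (2) or (3) gives $T_1\to\infty$ and $T_0/T_1\to2$.

## 8. Conclusions

Newman's algorithm is not always faster than Zermelo's, but the cost of choosing it is limited. The worst case is exactly a factor of two for single updates and for MAP convergence times. It is also two for MLE convergence times in the limit where no player wins an appreciable share of the games and $T_1\gg\log^2N$. There is no corresponding limit on the gain, since with two players $T_0=0<T_1$ for the MLE. These results support Newman's recommendation, and (26) shows that a small positive $\alpha$ gives further protection on slowly converging problems.

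For MLE with unrestricted $\tau$ we have placed the best leading constant only between two and four, and we have not shown that the term in $\log^2N$ is needed. Our bounds on whole sweeps describe the behavior near the solution, and we have not treated the model with ties.

## Appendix A: Proof of the bound on $\Gamma$

The difficulty in (21) is that a sweep is not a normal matrix, so a slowly decaying vector need not produce a comparably slow eigenvalue. We follow the idea of Kahan's (1975) estimate for nearly Hermitian matrices. Logarithmic bounds on triangular truncation were applied to overrelaxation by Oswald (1994).

Take $\alpha=1$, so that $K=J$, and give $\mathcal X$ the inner product $y^*Hx$. On $\mathcal X$ define $\Theta=(I-G)^{-1}-\frac12I$. By (5),

$$y^*H\Theta x=y^*(J+S)x.$$

The Hermitian part of $\Theta$ therefore has largest eigenvalue $\Lambda=\max_{x\in\mathcal X}k/a$. Every vector differs from an element of $\mathcal X$ by a constant, so $\Lambda\ge\Gamma$. By (11) and $d\le2k$ we have $\sigma^2\le ak\le\Lambda a^2$. Hence the skew-Hermitian part of $\Theta$ has norm at most $\sqrt\Lambda$.

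Choose an orthonormal basis in which $\Theta$ is upper triangular. Above the diagonal, its Hermitian and skew-Hermitian parts then coincide. Repeatedly halving the index set writes the off-diagonal portion of the Hermitian part as a sum of at most $\ell=\lceil\log_2N\rceil$ block-diagonal matrices. Each nonzero block has the form

$$\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},$$

where $Y$ is a submatrix of the skew-Hermitian part. Each summand thus has norm at most $\sqrt\Lambda$.

The diagonal of the Hermitian part consists of the numbers $\operatorname{Re}(1-\mu)^{-1}-\frac12$, where $\mu$ runs over the eigenvalues of $G$ on $\mathcal X$. These are at most $(1-\rho_1)^{-1}-\frac12\le T_1+\frac12$. Consequently

$$\Lambda\le T_1+\tfrac12+\ell\sqrt\Lambda,$$

which implies (21).

## Appendix B: Rates of convergence for the ladders

**The solution.** We look for a stationary point that is the same on all ladders, with $\pi_o=1$, $\pi_j=n^{2j}z_j$, and $\pi_\star=z_\star$. The games between rungs $j$ and $j-1$ contribute

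$$\frac{n(z_{j-1}-z_j)}{z_j+n^{-2}z_{j-1}}$$

to the derivative with respect to $\log\pi_j$, and the opposite amount for rung $j-1$. The games against $o$ contribute $(1-\pi_j)/(1+\pi_j)$.

We replace the eight stationarity conditions by equivalent ones. For each $j=-2,\dots,3$, sum the conditions for rungs $j$ and above and divide by $n$. Next, sum the conditions for all seven rungs. Finally, divide the condition for $\star$ by $n^5$. The resulting functions are rational in $(1/n,z)$ and regular near $(0,\mathbf 1)$. At $1/n=0$ the equations become

$$\frac{z_{j-1}-z_j}{z_j}=0,\qquad\frac{1-z_0}{1+z_0}=0,\qquad\frac{z_{-2}}{z_\star}-\frac{z_\star}{z_3}=0.$$

These hold at $z=\mathbf 1$, where their Jacobian is nonsingular. The implicit function theorem gives a solution $z=\mathbf 1+O(1/n)$, which by concavity is the MAP estimate. The derivatives for all players including $o$ sum to zero, so it is also the MLE in the second version.

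Up to factors $1+O(1/n)$, we now have $c_{j,j-1}=n$, $c_{0o}=\frac12$, and $c_{\star,-2}=c_{\star,3}=n^{-4}$ in each ladder. To the same accuracy,

$$U_\star=pn^{-4}=n^5,\qquad Q_\star=pn^{-8}=n.\tag{30}$$

**Zermelo's algorithm.** Take $x_o=0$, subtracting a constant in the MLE version. For one ladder, let $\mathcal E$ be the contribution to $x^*Hx$ of its internal games and its games against $o$. Let $\mathcal E'$ be the contribution of its games against $\star$.

Every rung is joined to $o$ by a path of at most four edges with weights bounded below, so $|x_j|^2=O(\mathcal E)$. Averaging the inequality

$$|x_\star|^2\le(1+1/n)|x_\star-x_j|^2+(1+n)|x_j|^2$$

over $j=-2$ and $j=3$ gives

$$|x_\star|^2\le\bigl[\tfrac12n^4+O(n^3)\bigr]\mathcal E'+O(n)\,\mathcal E.$$

We have $W_\star=p+1$, and $W_j=O(n^3)$ for every rung. Summing over the $p$ ladders and using $J_i\le W_i$ shows that $\Gamma\le\frac12n^4+O(n^3)$. The first half of (29) follows from (27) with $\alpha=1$.

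**Newman's algorithm.** Vectors that are the same on all ladders form an invariant subspace of dimension eight or nine, and we work in this subspace.

For a rung, $U_j/n$ tends to its number of neighbors in the ladder. Its update thus tends to the operation of replacing $x_j$ by the mean of those neighbors. In the MLE version $U_o\sim7p/2$ and $D_o\sim p/2$, so the update of $o$ tends to $x_o'=(6x_o+x_0)/7$. In all of these updates the coefficient of $x_\star$ is $O(n^{-5})$.

The update of $\star$ has bounded coefficients. By (6) and (30), the coefficient of $x_\star$ in it is

$$\lambda_\star=1-\frac{D_\star}{U_\star}=-1+\frac{Q_\star}{U_\star}=-1+n^{-4}+O(n^{-5}).$$

The sweep therefore has the real block form

$$\begin{pmatrix}A_n&O(n^{-5})\\O(1)&\lambda_\star+O(n^{-5})\end{pmatrix},\qquad A_n\to A_\infty.$$

The matrix $A_\infty$ does not have the eigenvalue $-1$. On the rungs it performs exact coordinate minimization of $\sum_j(x_j-x_{j-1})^2$, which strictly decreases this sum unless $x$ is unchanged, so it cannot send a nonzero $x$ to $-x$. The player $o$, when updated, adds only the eigenvalue $6/7$.

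It follows that $(\mu I-A_n)^{-1}$ is uniformly bounded for large $n$ and real $\mu$ in a fixed neighborhood of $-1$. Taking a Schur complement, the eigenvalue equation there becomes $\mu=\lambda_\star+e_n(\mu)$, where $e_n$ is real, continuous, and uniformly $O(n^{-5})$. By the intermediate value theorem there is an eigenvalue

$$\mu=-1+n^{-4}+O(n^{-5}).$$

This proves the second half of (29).
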